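# Convex Optimization under the Local Condition Number: The Optimal Deterministic Exponent Is 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local condition number $\kappa_l$ of a convex function is the largest condition number of any one of its Hessians. It can be arbitrarily smaller than the usual condition number $\kappa$. Near the optimum, Newton-type methods run in time proportional to $\sqrt{\kappa_l}$, and this has been proposed as a source of their advantage over first-order methods. We determine what happens from an arbitrary starting point. In high dimension, the deterministic oracle complexity of halving the error is $\tilde\Theta(\min\{\kappa_l^{3/5},\sqrt\kappa\})$. The upper bound uses only function values and gradients, with linear time per iteration. The lower bound holds even for algorithms that see the full Hessian. For sums of $m$ functions we give a stochastic method that halves the error with $\tilde O(m+m^{2/5}\hat\kappa_l^{3/5})$ component gradients, where $\hat\kappa_l$ is the finite-sum analogue of $\kappa_l$. Neither algorithm needs a warm start or a Lipschitz Hessian.

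## 1 Introduction

The running time of first-order methods on a strongly convex function is governed by the condition number $\kappa$. This number compares the largest curvature anywhere with the smallest curvature anywhere. Newton's method works with one Hessian at a time, so for it a more natural parameter is
$$\kappa_l=\sup_x\frac{\lambda_{\max}(\nabla^2f(x))}{\lambda_{\min}(\nabla^2f(x))}.$$
The two can be far apart. For example, the location objective $\sum_k(\delta^2+\|x-a_k\|^2)^{3/4}+\|x\|^2$ has $\kappa_l\le2$, while $\kappa\to\infty$ as $\delta\to0$.

Agarwal, Bullins and Hazan [ABH17] call $\kappa_l$ the *local condition number*. They state the running times of their linear-time second-order methods, LiSSA and LiSSA-Quad, in terms of its finite-sum version $\hat\kappa_l$. They also conjecture that better local conditioning may explain why LiSSA outperforms first-order methods in some experiments. However, their guarantees apply only after a first-order method has brought the iterate close to the optimum. The cost of that warm start depends on the global condition number.

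This leaves a basic question. Every Newton system of $f$ can be solved with $\tilde O(\sqrt{\kappa_l})$ Hessian-vector products. Can $f$ itself be minimized at that cost, and is second-order information needed to benefit from a small $\kappa_l$?

We show that for deterministic algorithms both answers are negative. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polylogarithmic in $\kappa$.

*ChordLevel*: Algorithm 1 is a deterministic first-order method with $O(d)$ work per gradient in dimension $d$.

**Theorem 1.1 (Informal).** *From any starting point, ChordLevel reaches error $\varepsilon$ with $\tilde O(\kappa_l^{3/5}\log(1/\varepsilon))$ gradient queries.*

*Lower bound*: The exponent $3/5$ cannot be improved, even with exact Newton steps.

**Theorem 1.2 (Informal).** *In high dimension, every deterministic algorithm needs $\tilde\Omega(\min\{\kappa_l^{3/5},\sqrt\kappa\})$ queries to halve the initial error. This holds even if a query returns all derivatives of $f$ at the query point.*

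The precise statements are Theorems 3.3 and 5.1. Together with accelerated gradient descent [Nes83], they determine the deterministic complexity for every pair $\kappa_l\le\kappa$, up to logarithmic factors. In the worst case, local conditioning gives no benefit until $\kappa$ exceeds about $\kappa_l^{6/5}$. Beyond that point, the dependence on $\kappa$ is only polylogarithmic.

*ChordLevel-VR*: For $f=\frac1m\sum_kf_k$ we combine the method with variance reduction (Theorem 4.1).

**Theorem 1.3 (Informal).** *From any starting point, ChordLevel-VR reaches error $\varepsilon$ with an expected $\tilde O\big((m+m^{2/5}\hat\kappa_l^{3/5})\log(1/\varepsilon)\big)$ component gradients.*

### 1.1 Overview of Techniques

*ChordLevel*: A bound on $\kappa_l$ does not tell us a step size, because the scale of the Hessian can change abruptly. It does tell us that a function that is sharply curved in one direction is curved in every direction. So at the midpoint of a chord, either averaging the endpoints makes progress or a gradient step does. Lemma 3.2 captures both cases in one inequality. Its step length is about the length of the chord divided by $\sqrt{\kappa_l}$.

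To keep a supply of chords, we replace the single iterate of an accelerated method by a chain of $n$ points. Each point is repeatedly averaged with its neighbours and pulled towards a shared dual point. The chain evolves like a discrete heat equation, so it needs about $n^2$ sweeps, or $n^3$ queries. The dual point needs about $\kappa_l/n^2$ corrections. Taking $n\approx\kappa_l^{1/5}$ balances the two.

*Lower bound*: The adversary places a slightly rounded cone of slope $s$ at every query. Near the apex the curvature is large in all directions. This allows a very large curvature in one new direction without a large ratio of eigenvalues.

The difficulty is that the cones must fit together into a convex function. We show that any $N$ queries admit cones of slope $s\approx N^{-1/3}$. By duality, this is a bound on the length of a martingale with $N$ states. It is the inequality behind the $N^{1/3}$ limit on the overhang of a stack of $N$ blocks [PPTWZ09]. With gradients of norm about $\sqrt N$, we get $\kappa_l\approx N/s^2=N^{5/3}$.

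### 1.2 Comparison with Related Work

| Algorithm | Cost in component evaluations | Starting point |
|---|---|---|
| Catalyst, Katyusha [LMH15, All17] | $m+\sqrt{m\hat\kappa}$ | any |
| Normalized gradient descent | $m\kappa_l$ | any |
| LiSSA [ABH17] | $m+S_1\hat\kappa_l$ | warm |
| LiSSA-Quad [ABH17] | $m+\sqrt{m\hat\kappa_l}$ | warm |
| ChordLevel (Theorem 3.3) | $m\kappa_l^{3/5}$ | any |
| ChordLevel-VR (Theorem 4.1) | $m+m^{2/5}\hat\kappa_l^{3/5}$ | any |

Table 1: Logarithmic factors are omitted. The condition numbers are defined in Section 2.1, and $S_1\ge1$ is the variance parameter of LiSSA.

*First-Order Methods*: Functions with bounded $\kappa_l$ are studied in analysis as convex potentials of quasiconformal maps [KM05, KMW07]. Their gradients satisfy the angle condition
$$\langle\nabla f(x),x-x^*\rangle\ge\|\nabla f(x)\|\,\|x-x^*\|/\sqrt{\kappa_l}.$$
It follows that normalized gradient descent halves a bound on the distance to $x^*$ in $O(\kappa_l)$ steps. We know of no earlier dimension-free bound, valid from any start, that is sublinear in $\kappa_l$ and polylogarithmic in $\kappa$. Work on generalized smoothness [LQTRJ23, RFGS26] bounds the Hessian by a function of the gradient norm, which is a different assumption.

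*Second-Order Methods*: Existing global guarantees restrict how the Hessian varies. They assume that it is Lipschitz [TK26], that it is stable [KSJ18, CJJ+20], or that the second derivatives of the losses lie in a fixed range [AKK+20]. Their cost is polynomial in the corresponding parameter. The second-order lower bounds of [AH18, ASS19] do not address the regime $\kappa_l\ll\kappa$. In [ABH17] it is conjectured that $S_1=O(1)$ suffices for LiSSA. When $\hat\kappa_l\gg m$, Theorem 1.3 improves even on that conjectured bound.

*Borrowed Tools*: Our dual update is Haugazeau's projection scheme [Hau68], used as in level methods [LNN95, Lan15]. The finite-sum step uses the SVRG control variate [JZ13], adaptive step sizes [DHS11] and anytime averaging [Cut19]. The lower bound follows the resisting oracle method [NY83] with a locally smoothed maximum [GN15]. The two potentials in Lemma 5.2 come from [PPTWZ09]; see also [FPR18].

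### 1.3 Discussion

The lower bound is proved for deterministic algorithms. Taking $m=1$, it also covers finite-sum methods whose only randomness is the choice of components. In particular, the dependence $\sqrt{\hat\kappa_l}$ of LiSSA-Quad cannot be made global by such a method. This is consistent with [ABH17], whose bounds are asymptotic as $\varepsilon\to0$.

Three questions remain open:

- whether randomizing the query points can beat the exponent $3/5$;
- whether the dependence on $m$ in Theorem 1.3 is optimal;
- what the complexity is when $\kappa$ is so large that factors of $\log\kappa$ matter.

We have not optimized constants or logarithms, and we make no empirical claims.

### 1.4 Organization of the Paper

Section 2 gives definitions and the basic inequality. Section 3 presents ChordLevel, Section 4 extends it to finite sums, and Section 5 proves the lower bound. Two calculations are deferred to Appendix A.

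## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(v,\rho)$ for a closed ball. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. A *minorant* of $f$ is an affine function $\ell\le f$. The *tangent* of $f$ at $y$ is the minorant $f(y)+\langle\nabla f(y),\cdot-y\rangle$.

### 2.1 Definition of Condition Numbers

*Assumptions*: The function $f:\mathbb R^d\to\mathbb R$ is $C^2$, with $\alpha I\preceq\nabla^2f\preceq\beta I$ for some $\alpha>0$. We set $\kappa=\beta/\alpha$ and define $\kappa_l$ as in the introduction. When $f=\frac1m\sum_kf_k$, each $f_k$ is convex and $C^2$. Following [ABH17], we set
$$\hat\kappa=\frac{\sup_x\max_k\lambda_{\max}(\nabla^2f_k(x))}{\alpha},\qquad \hat\kappa_l=\sup_x\frac{\max_k\lambda_{\max}(\nabla^2f_k(x))}{\lambda_{\min}(\nabla^2f(x))}.$$
Our algorithms are given $\alpha$, $\beta$ and the relevant local condition number. Any upper bound on the latter may be used in its place.

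*Oracles*: A gradient query returns $f(x)$ and $\nabla f(x)$. A component query returns $f_k(x)$ and $\nabla f_k(x)$. An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. Arithmetic is exact.

**Lemma 2.1 (Chord inequality).** *For all $o,p,w\in\mathbb R^d$ with $\|w\|\le\|p\|/\sqrt{\kappa_l}$,*
$$f(o+w)+f(o-w)\le f(o+p)+f(o-p).$$

*Proof.* Let $h(s,t)=f(o-p+s(p+w)+t(p-w))$, and let $H$ be the Hessian of $f$ at that point. Then $\partial_s\partial_th=p^\top Hp-w^\top Hw\ge0$. Integrate over $[0,1]^2$. ∎

## 3 ChordLevel: A First-Order Method for Locally Conditioned Functions

### 3.1 Chord Steps

For a chord with endpoints $a\ne b$ and a minorant $\ell$ of $f$, write
$$o=\frac{a+b}2,\qquad p=\frac{a-b}2,\qquad \sigma(\ell)=\frac{f(a)+f(b)}2-\ell(o)\ge0.$$

**Definition 3.1.** Let $Q\ge1$. A *$Q$-step* is a procedure whose input is $a\neq b$, a point $v$, and a radius $0<\rho\le\|a-b\|/(8\sqrt Q)$. It returns $x^+\in B(v,\rho)$ and a minorant $\ell$ of $f$ such that
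$$f(x^+)\le\ell(v)-\rho\|\nabla\ell\|+\tfrac12\sigma(\ell).\tag{1}$$

**Lemma 3.2.** *A $\kappa_l$-step can be performed with one gradient query.*

*Proof.* Let $\ell$ be the tangent at $y=o+\frac43(v-o)$. Let $\hat g=\nabla\ell/\|\nabla\ell\|$, with $\hat g=0$ if $\nabla\ell=0$. Return $\ell$ and
$$x^+=v-\rho\hat g=\tfrac34y+\tfrac14(o-4\rho\hat g).$$
The function $h=f-\ell$ is nonnegative, vanishes at $y$, and has the same Hessian as $f$. Since $4\rho\le\|p\|/\sqrt{\kappa_l}$, Lemma 2.1 gives
$$h(o-4\rho\hat g)\le h(a)+h(b)=2\sigma(\ell).$$
By convexity $h(x^+)\le\frac12\sigma(\ell)$, which is (1). ∎

### 3.2 Algorithm

Set $\Lambda=\ln(144\kappa)$ and
$$\eta=\tfrac12Q^{-2/5},\qquad n=2\left\lceil\frac{\Lambda}{\sqrt{2\eta}}\right\rceil,\qquad T=\left\lceil\frac\Lambda\eta\right\rceil,\qquad\gamma=\frac1{8\eta n\sqrt Q}.$$
Then $\eta,\gamma\le\frac12$. Both $nT$ and $\gamma^{-2}$ are $O(\Lambda^2Q^{3/5})$.

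Given $x_0$, define the halfspace $H(z)=\{x:\langle x-z,z-x_0\rangle\ge0\}$. Its closest point to $x_0$ is $z$.

**Algorithm 1: ChordLevel.** The input is $x_0$ and $\Delta>0$ with $f(x_0)-f^*\le2\Delta$.

1. Set $c=f(x_0)-\Delta$ and $g=\nabla f(x_0)$. If $g=0$, return $x_0$. Otherwise set $z=x_0-\Delta g/\|g\|^2$.
2. *(Start an epoch.)* Set $z_0=z$ and $r=\|z_0-x_0\|$. If $r>2\sqrt{\Delta/\alpha}$, return $x_0$. Otherwise define
$$t(x)=\frac{\langle x-x_0,z_0-x_0\rangle}{r^2},\qquad y_i=x_0+\frac i{2n}(z_0-x_0)\quad(0\le i\le n).$$
3. Perform $T$ sweeps. A sweep computes $y_i'$ for $i=1,\dots,n-1$ as follows, and afterwards replaces each of these $y_i$ by $y_i'$.
   - (a) Call the $Q$-step with $a=y_{i-1}$, $b=y_{i+1}$, $v=(1-\eta)o+\eta z$ and $\rho=\eta\gamma r$. Obtain $(x^+,\ell)$.
   - (b) *(Cut.)* If $\ell(z)-c>\gamma r\|\nabla\ell\|$, let $C=H(z_0)\cap H(z)\cap\{\ell\le c\}$. If $C$ is empty, return $x_0$. If not, replace $z$ by the projection of $x_0$ onto $C$. Then go to step 2 if $\|z-x_0\|>2r$, and repeat (a) otherwise.
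   - (c) *(Move.)* If there was no cut, set $y_i'=x_0+\dfrac{i/(2n)}{t(x^+)}\,(x^+-x_0)$.
4. Return $y_{n/2}$.

We first check that the algorithm is well defined. During an epoch, $z\in H(z_0)$ and $\|z-x_0\|\le2r$, so $1\le t(z)\le2$.

Suppose $t(y_i)=i/(2n)$ for all $i$, as holds at the start of the epoch. Then $\|a-b\|\ge r/n$, so the radius $\rho=r/(8n\sqrt Q)$ is admissible. The output of the step has the form
$$x^+=(1-\eta)o+\eta z',\qquad\|z'-z\|\le\gamma r,\qquad \tfrac12\le t(z')\le\tfrac52.\tag{2}$$
Hence $t(x^+)\ge t(o)=i/(2n)>0$. So $y_i'$ lies on the segment $[x_0,x^+]$, and $t(y_i')=i/(2n)$ as required.

### 3.3 Main Theorem

**Theorem 3.3.** *Let $f(x_0)-f^*\le\Delta_0$ and $0<\varepsilon\le\Delta_0/2$. Repeated calls to Algorithm 1 find $x$ with $f(x)-f^*\le\varepsilon$ using*
$$O\big(Q^{3/5}\log^3(2\kappa)\log(\Delta_0/\varepsilon)\big)$$
*$Q$-steps, $O(\log(\Delta_0/\varepsilon))$ further gradient queries, and $O(d)$ further operations per step. In particular, $O(\kappa_l^{3/5}\log^3(2\kappa)\log(\Delta_0/\varepsilon))$ gradient queries suffice.*

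One may always take $\Delta_0=\|\nabla f(x_0)\|^2/(2\alpha)$. The proof uses two lemmas about a single call.

**Lemma 3.4.** *If Algorithm 1 returns before step 4, then $f(x_0)-f^*<\Delta$. There are $O(\Lambda)$ epochs, each with at most $3\gamma^{-2}+1$ cuts.*

**Lemma 3.5.** *If Algorithm 1 reaches step 4, then $f(y_{n/2})\le f(x_0)-\Delta/24$.*

*Proof of Theorem 3.3.* In both cases the returned point has error at most $\frac{47}{48}\cdot2\Delta$. We start with $\Delta=\Delta_0/2$, and after each call restart from the returned point with $\Delta$ multiplied by $\frac{47}{48}$.

An epoch has at most $nT$ moves and $O(\gamma^{-2})$ cuts. So one call makes $O(\Lambda^3Q^{3/5})$ steps. A projection onto three halfspaces takes $O(d)$ operations. The last claim follows from Lemma 3.2. ∎

*Proof of Lemma 3.4.* The case $g=0$ is clear. Let $S=\{f\le c\}$. Initially $H(z)$ is the set where the tangent at $x_0$ is at most $c$, so $S\subseteq H(z)$. At a cut, $S\subseteq C$ by induction, and $C\subseteq H(z_{\rm new})$ by optimality of the projection. Thus $S\subseteq H(z)$ always holds.

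If $S\ne\emptyset$, then $x^*\in S$. In that case $C$ is never empty, and
$$\|z-x_0\|\le\|x^*-x_0\|\le2\sqrt{\Delta/\alpha}.$$
So an early return implies $S=\emptyset$, that is, $f^*>f(x_0)-\Delta$.

Smoothness gives $\|g\|\le2\sqrt{\beta\Delta}$, so the first value of $r$ is at least $\frac12\sqrt{\Delta/\beta}$. The value of $r$ more than doubles between epochs, so there are $O(\Lambda)$ epochs.

At a cut, $\ell(z_{\rm new})\le c$ forces $\|z_{\rm new}-z\|\ge\gamma r$. Since $z_{\rm new}\in H(z)$,
$$\|z_{\rm new}-x_0\|^2\ge\|z-x_0\|^2+\gamma^2r^2.$$
This quantity starts the epoch at $r^2$, and the epoch ends once it exceeds $4r^2$. ∎

*Proof of Lemma 3.5.* Consider the last epoch. At a move we have $\ell(z)-\gamma r\|\nabla\ell\|\le c$. Since $\eta\le\frac12$, inequality (1) gives
$$f(x^+)\le(1-\eta)\ell(o)+\eta c+\tfrac12\sigma(\ell)\le(1-\eta)\frac{f(a)+f(b)}2+\eta c.\tag{3}$$

Define the convex function
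$$E(x)=f(x)-c-\Delta\big(1-t(x)/3\big)=f(x)-f(x_0)+\Delta\,t(x)/3.$$
By (2) we have $1-t(z')/3\ge0$. Together with (3), this gives $E(x^+)\le(1-\eta)(E(a)+E(b))/2$. Since $E(x_0)=0$ and $y_i'\in[x_0,x^+]$,
$$E(y_i')\le\max\Big\{0,\ (1-\eta)\frac{E(y_{i-1})+E(y_{i+1})}2\Big\}.\tag{4}$$

At the start of the epoch $\|y_i-x_0\|\le\sqrt{\Delta/\alpha}$. By smoothness,
$$E(y_i)\le2\sqrt\kappa\,\Delta+\kappa\Delta/2+\Delta/6\le3\kappa\Delta.$$
We claim that after $j$ sweeps
$$E(y_i)\le3\kappa\Delta\Big((1-\eta)^j+e^{-(n-i)\sqrt{2\eta}}\Big).$$
This holds for $j=0$, and it always holds at the fixed endpoints $i=0$ and $i=n$. For the other points it follows by induction from (4), because $(1-\eta)\cosh\sqrt{2\eta}\le(1-\eta)e^\eta\le1$.

Taking $j=T$ and $i=n/2$ gives $E(y_{n/2})\le6\kappa\Delta e^{-\Lambda}=\Delta/24$. Since $t(y_{n/2})=\frac14$, we conclude that $f(y_{n/2})\le f(x_0)-\Delta/12+\Delta/24$. ∎

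## 4 Extension to Finite Sums

ChordLevel-VR is Algorithm 1 with the stochastic step constructed in this section.

**Theorem 4.1.** *Let $f=\frac1m\sum_kf_k$, $f(x_0)-f^*\le\Delta_0$ and $0<\varepsilon\le\Delta_0/2$. With probability one, ChordLevel-VR returns $x$ with $f(x)-f^*\le\varepsilon$. Its expected number of component queries is*
$$O\big((m+m^{2/5}\hat\kappa_l^{3/5})\log^8(2\kappa)\log(\Delta_0/\varepsilon)\big),$$
*and it uses $O(d)$ further operations per query.*

The theorem follows by inserting the next lemma into Theorem 3.3. In this section, $J=\lceil\log_2\kappa\rceil+2$.

**Lemma 4.2.** *For $Q=10^8J^4(1+\hat\kappa_l/m)$, a $Q$-step can be performed with an expected $O(mJ^2)$ component queries.*

To control the variance, we average along the chord. Let $q=p/(4J)$. Let $w_j$, for $|j|\le J$, be weights proportional to $2^{-|j|}$ that sum to one. Define
$$F_k(x)=\sum_{|j|\le J}w_jf_k(x+jq),\qquad F=\frac1m\sum_kF_k.$$
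By Jensen's inequality, $F\ge f$. The next lemma, proved in Appendix A.1, bounds the variance by function values.

**Lemma 4.3.** *Let $G=100J\sqrt{\hat\kappa_l}/\|q\|$. For every minorant $\ell$ of $f$ and all $x,x'$ with $\|x-x'\|\le\|q\|/4$,*
$$\Big(\frac1m\sum_k\|\nabla F_k(x)-\nabla F_k(x')\|^2\Big)^{1/2}\le G\big[(F-\ell)(x)+(F-\ell)(x')\big].$$

*Proof of Lemma 4.2.* Let $\mathcal B=B(v,\rho)$. Since $\rho\le J\|q\|/\sqrt Q$, we have $2\rho\le\|q\|/4$ and $\rho G\le\sqrt m/100$.

*Certificates.* Given any points $u_1,\dots,u_m$, let $\ell_{k,j}$ be the tangent of $f_k$ at $u_k+jq$. Set
$$\ell(x)=\frac1m\sum_{k,j}w_j\ell_{k,j}(x),\qquad L(x)=\frac1m\sum_{k,j}w_j\ell_{k,j}(x+jq).$$
Then $\ell$ is a minorant of $f$. The function $L$ is the average over $k$ of the tangents of $F_k$ at $u_k$, so it is a minorant of $F$.

Let $\sigma_{k,j}=\frac12(f_k(a)+f_k(b))-\ell_{k,j}(o)\ge0$. From $\ell_{k,j}(a)\le f_k(a)$ and $\ell_{k,-j}(b)\le f_k(b)$ we get
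$$\langle\nabla\ell_{k,j}-\nabla\ell_{k,-j},\,p\rangle\le\sigma_{k,j}+\sigma_{k,-j}.$$
Multiply by $w_jj/(4Jm)$ and sum over $k$ and $j>0$. This gives
$$L\le\ell+\tfrac14\sigma(\ell).\tag{5}$$

*Outer loop.* We maintain a point $x'\in\mathcal B$, a minorant $\ell'$ of $f$, and the gap $\Gamma=F(x')-\min_{\mathcal B}\ell'$. We stop when $\Gamma\le\frac12\sigma(\ell')$. At that point $(x',\ell')$ satisfies (1).

Initially $\ell'$ is the tangent of $f$ at $v$, and $x'$ minimizes $\ell'$ on $\mathcal B$. Then $\Gamma\le\frac\beta2(\rho+\|p\|/4)^2\le\beta\|p\|^2/8$. Every minorant has $\sigma\ge\alpha\|p\|^2/2$, so $\Gamma$ can be halved at most $J$ times before we stop.

A round, described below, uses $O(mJ)$ queries. It produces $x\in\mathcal B$ and points $u_k$ such that the nonnegative variable $Z=F(x)-\min_{\mathcal B}L$ satisfies $\mathbf EZ\le\Gamma/8$.

With probability at least $\frac12$ we have $Z\le\Gamma/4$. In that case we replace $(x',\ell')$ by $(x,\ell)$, and otherwise we repeat the round. By (5), the new gap is at most $\frac14\Gamma+\frac14\sigma(\ell)$. So either the gap halves or the stopping rule holds. The expected number of rounds is therefore $O(J)$.

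*One round.* Let $g=\nabla F(x')$ and $T=32m$. Let $\xi_1$ minimize $\langle g,\cdot\rangle$ on $\mathcal B$. For $t=1,\dots,T$, draw $k_t$ uniformly and set
$$y_t=\frac{mx'+\xi_1+\dots+\xi_t}{m+t},\qquad\zeta_t=\nabla F_{k_t}(y_t)-\nabla F_{k_t}(x'),$$
$$V_t=G^2\Gamma^2+\sum_{s\le t}\|\zeta_s\|^2,\qquad\xi_{t+1}=\Pi_{\mathcal B}\big(\xi_t-\eta_t(g+\zeta_t)\big),\qquad\eta_t=\frac\rho{\sqrt{V_t}}.$$
Here $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$. Output $x=y_T$. Choose each $u_k$ independently and uniformly from the list $y_1,\dots,y_T$.

For $u\in\mathcal B$, the projection inequality and Young's inequality give
$$\langle g+\zeta_s,\xi_s-u\rangle\le\frac{\|\xi_s-u\|^2-\|\xi_{s+1}-u\|^2}{2\eta_s}+\frac{\eta_s}2\|\zeta_s\|^2+\langle g,\xi_s-\xi_{s+1}\rangle.$$
Summed over $s\le t$, the three terms contribute at most $2\rho\sqrt{V_t}$, $\rho\sqrt{V_t}$ and $0$. The last bound uses the choice of $\xi_1$.

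Let $L_s$ be the tangent of $F$ at $y_s$, and let $\nu_s=\nabla F(y_s)-g-\zeta_s$. It follows that $\sum_{s\le t}(L_s(\xi_s)-L_s(u))\le R_t$, where
$$R_t=3\rho\sqrt{V_t}+\Big|\sum_{s\le t}\langle\nu_s,\xi_s-v\rangle\Big|+\rho\Big\|\sum_{s\le t}\nu_s\Big\|.$$
With $y_0=x'$ we have $(m+s)y_s=(m+s-1)y_{s-1}+\xi_s$. Applying $L_s$ gives
$$(m+s)F(y_s)\le(m+s-1)F(y_{s-1})+L_s(\xi_s).$$
Summing over $s\le t$,
$$(m+t)F(y_t)\le mF(x')+\min_{\mathcal B}\sum_{s\le t}L_s+R_t.\tag{6}$$

Let $\tau$ be the maximum of $G\Gamma$ and the numbers $(\mathbf E\|\zeta_t\|^2)^{1/2}$ for $t\le T$. It is finite because $\mathcal B$ is compact. The $\nu_s$ are martingale differences with $\mathbf E\|\nu_s\|^2\le\tau^2$, so
$$(\mathbf ER_t^2)^{1/2}\le5\rho\tau\sqrt{m+t}.$$
Bounding the minimum in (6) by the value at $x'$ gives $F(y_t)\le F(x')+R_t/(m+t)$. Hence $(F-\ell')(y_t)\le\Gamma+R_t/(m+t)$. Also $(F-\ell')(x')\le\Gamma$. Lemma 4.3 now yields
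$$\tau\le G\big(2\Gamma+5\rho\tau/\sqrt m\big)\le2G\Gamma+\tau/20.$$
Therefore $\tau\le3G\Gamma$, and $\rho\tau/\sqrt m\le0.03\,\Gamma$.

Let $\bar L=\frac1T\sum_{s\le T}L_s$. Since $F(y_T)\ge\min_{\mathcal B}\ell'$, we have $F(x')-F(y_T)\le\Gamma$. So (6) with $t=T$ gives
$$\mathbf E\big[F(y_T)-\min_{\mathcal B}\bar L\big]\le\frac{m\Gamma+\mathbf ER_T}{T}\le\frac\Gamma{32}+\frac{\rho\tau}{\sqrt m}.$$

Conditioned on the iterates, $L$ has mean $\bar L$. Moreover $\nabla L-g$ is the average of the $m$ conditionally independent vectors $\nabla F_k(u_k)-\nabla F_k(x')$. Thus $\mathbf E\|\nabla L-\nabla\bar L\|^2\le\tau^2/m$. Since $\min_{\mathcal B}L=L(v)-\rho\|\nabla L\|$, we obtain
$$\mathbf EZ\le\frac\Gamma{32}+\frac{2\rho\tau}{\sqrt m}\le\frac\Gamma8.\qquad∎$$

## 5 A Matching Lower Bound

We count the output of an algorithm as one of its queries. The first query is the starting point $x_1=0$.

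**Theorem 5.1.** *Let $N\ge2$ and $d\ge2N$. For every deterministic algorithm with a local oracle, there is a $C^2$ strongly convex function $f$ on $\mathbb R^d$ with*
$$\kappa_l=O(N^{5/3}\log^4N),\qquad\kappa=O(N^2\log N),$$
*on which the first $N$ queries all satisfy $f(x_k)-f^*\ge\frac12(f(0)-f^*)>0$.*

Theorem 1.2 follows by taking $N$ as large as the prescribed bounds on $\kappa_l$ and $\kappa$ allow.

In this section, $s=\frac12N^{-1/3}$, $J=\lceil\log_2N\rceil$ and $P=2J+2$. We need two lemmas. The first says that cones of slope $s$ can be placed online at any $N$ points.

**Lemma 5.2.** *Let $u_1,\dots,u_N$ lie in the unit ball. One can choose $c_k\in[-1,0]$ and $v_k$ with $\|v_k\|\le1$, depending only on $u_1,\dots,u_k$, so that*
$$c_k+\langle v_k,u_j-u_k\rangle+s\|u_j-u_k\|\le c_j\qquad\text{for all }j<k.$$

The second lemma provides a rounded cone. It is proved in Appendix A.2.

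**Lemma 5.3.** *There is a smooth convex function $\theta$ on $\mathbb R^d$ such that, for all $y$,*
$$\frac1N\le\theta(y)\le\frac1N+s\|y\|,\qquad\|\nabla\theta(y)\|\le s,\qquad\nabla^2\theta(y)\preceq2NI,$$
$$\frac1{\theta(y)}\le\frac{30J^2}{s^2}\big(1+\lambda_{\min}(\nabla^2\theta(y))\big).$$

*Proof of Theorem 5.1.* We build $f$ from pieces $(\ell_k,\theta_k)$. The first piece is
$$\ell_0(y)=12\big(\sqrt{1+3\|y\|^2}-2\big),\qquad\theta_0\equiv1.$$
It satisfies $\|\nabla\ell_0\|\le21$ and $0\preceq\nabla^2\ell_0\preceq36I$. Also $\ell_0(y)\ge18(\|y\|-1)$.

When the algorithm queries $x_k$, let $u_k$ be the projection of $x_k$ onto the unit ball. Take $(c_k,v_k)$ from Lemma 5.2. Choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$ and to $e_1,\dots,e_{k-1}$. Set
$$\ell_k(y)=c_k-\frac{2k}N+\langle v_k,y-u_k\rangle-20\sqrt N\,\langle e_k,y\rangle,\qquad\theta_k(y)=\theta(y-u_k).$$

We combine the pieces by a smooth maximum in which piece $i$ has the variable smoothing width $\theta_i(y)$:
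$$\Psi_k(y,c)=c+\frac1P\sum_{i=0}^k\theta_i(y)\,b_i^P,\qquad b_i=\Big(1+\frac{\ell_i(y)-c}{\theta_i(y)}\Big)_+,\qquad\psi_k(y)=\min_{c\in\mathbb R}\Psi_k(y,c).$$
Query $k$ is answered according to $\frac12\|y\|^2+\psi_k(y)$. The final function is $f(y)=\frac12\|y\|^2+\psi_N(y)$.

We have $\partial_c\Psi_k=1-\sum_ib_i^{P-1}$. So there is a unique minimizing $c$, and there the numbers $\pi_i=b_i^{P-1}$ sum to one. In particular every $b_i\le1$, so the minimizing $c$ is at least $\max_{i\le k}\ell_i(y)$. Comparing with $c=\max_i(\ell_i+\theta_i)$, we get
$$\max_{i\le k}\ell_i\le\psi_k\le\max_{i\le k}(\ell_i+\theta_i).\tag{7}$$

*Consistency.* Let $1\le j<k$. Since $e_k\perp x_j$, Lemmas 5.2 and 5.3 give
$$\ell_k(x_j)+\theta_k(x_j)\le c_j-\frac{2k-1}N+2\|x_j-u_j\|.$$
If $x_j=u_j$, the right side is less than $\ell_j(x_j)=c_j-2j/N$. Otherwise it is less than $2(\|x_j\|-1)\le\ell_0(x_j)$.

By continuity, $\ell_k+\theta_k<\max_{i\le j}\ell_i$ in a neighbourhood of $x_j$, for all $k>j$. In that neighbourhood the later pieces have $b_k=0$ at the minimizer of $\Psi_j$. Since $\Psi_N\ge\Psi_j$, it follows that $\psi_N=\psi_j$ near $x_j$. So all answers are those of the oracle for $f$.

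*Error.* By (7), every query has $f(x_k)\ge-3$. Here we use $\ell_k$ if $\|x_k\|\le1$, and $\ell_0$ otherwise. Also $f(0)=\psi_1(0)\le0$.

Let $\bar x=\frac1{2\sqrt N}\sum_ke_k$, so that $\|\bar x\|=\frac12$. For $k\ge1$,
$$\ell_k(\bar x)+\theta_k(\bar x)\le\tfrac32+\tfrac32s-10\le-7.$$
Also $\ell_0(\bar x)+1\le-7$. By (7), $f^*\le\frac18-7<-6$. Hence $f(x_k)\ge-3>\frac12(f(0)+f^*)$, as claimed.

*Conditioning.* The function $\Psi_N$ is $C^2$, and $\partial_c^2\Psi_N>0$ at the minimizer. By the implicit function theorem, $\psi_N$ is $C^2$. Moreover $\xi^\top\nabla^2\psi_N\,\xi$ is the minimum over $\dot c$ of the second derivative of $\Psi_N$ in direction $(\xi,\dot c)$. That second derivative is
$$\sum_{i=0}^N\Big[\pi_i\,\xi^\top\nabla^2\ell_i\,\xi+\pi_i\Big(1-b_i+\frac{b_i}P\Big)\xi^\top\nabla^2\theta_i\,\xi+\frac{(P-1)b_i^{P-2}}{\theta_i}\big(\langle\nabla\ell_i+(1-b_i)\nabla\theta_i,\xi\rangle-\dot c\big)^2\Big].$$
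Every term is nonnegative, and $\frac1P\le1-b_i+\frac{b_i}P\le1$.

Fix $y$ and let $\mu=\sum_i\pi_i\lambda_{\min}(\nabla^2\theta_i(y))$. Keeping only the middle terms gives
$$\lambda_{\min}(\nabla^2f(y))\ge1+\mu/P.\tag{8}$$

For the upper bound, take $\dot c=0$. We have $\|\nabla\ell_i\|+\|\nabla\theta_i\|\le22\sqrt N$ and $\theta_i\ge1/N$. Treating $b_i\ge\frac12$ and $b_i<\frac12$ separately shows that $b_i^{P-2}\le2\pi_i+N^{-2}$. Therefore
$$\lambda_{\max}(\nabla^2f(y))=O(NP)\cdot\Big(1+\sum_i\frac{\pi_i}{\theta_i}\Big).\tag{9}$$

The sum in (9) is at most $N$, so $\kappa=O(N^2P)$. By Lemma 5.3 the sum is also at most $30J^2s^{-2}(1+\mu)$. Dividing (9) by (8) gives
$$\kappa_l=O(NP^2J^2s^{-2})=O(N^{5/3}\log^4N).\qquad∎$$

*Proof of Lemma 5.2.* Set $c_1=0$ and $v_1=0$. For $k\ge2$ let
$$c_k=\min\Big\{0,\ \max_{\|v\|\le1}\ \min_{j<k}\big[c_j-\langle v,u_j-u_k\rangle-s\|u_j-u_k\|\big]\Big\},$$
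and let $v_k$ attain the maximum. The required inequalities hold by definition. It remains to show that $c_k\ge-1$.

Call $k$ *active* if $c_k<0$. For active $k$, the minimax theorem gives a probability distribution $\lambda^k$ on $\{1,\dots,k-1\}$ with
$$c_k=\sum_j\lambda^k_jc_j-sa_k+\delta_k,\qquad a_k=\sum_j\lambda_j^k\|u_j-u_k\|,\qquad\delta_k=\Big\|\sum_j\lambda_j^ku_j-u_k\Big\|.$$

Fix an index $k_0$ and place a unit mass on it. Go through the active indices $k\le k_0$ in decreasing order. At index $k$, redistribute the mass $w_k$ currently there according to $\lambda^k$. At the end, all the mass lies on indices $j$ with $c_j=0$. Tracking the mean of $c$ through this process gives
$$-c_{k_0}=s\sum_kw_ka_k-D,\qquad D=\sum_kw_k\delta_k.\tag{10}$$

Let $U,U'$ be independent points drawn from the current mass distribution, where index $j$ stands for $u_j$. We track two potentials.

The first is $\mathbf E\|U\|^2\in[0,1]$. We have
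$$\|u_j\|^2-\|u_k\|^2=\|u_j-u_k\|^2+2\langle u_k,u_j-u_k\rangle.$$
So step $k$ changes this potential by at least $w_k(a_k^2-2\delta_k)$. Hence
$$\sum_kw_ka_k^2\le1+2D.$$

The second is $\mathbf E\|U-U'\|\in[0,2]$. At step $k$, exactly one of the two points moves with probability $2w_k(1-w_k)$. By Jensen's inequality, their expected distance then drops by at most $\delta_k$. Both points move with probability $w_k^2$. Their distance then goes from $0$ to an expected value of at least $a_k-\delta_k$, again by Jensen's inequality. The total change is at least $w_k^2a_k-2w_k\delta_k$. Hence
$$\sum_kw_k^2a_k\le2+2D.$$

By Hölder's inequality,
$$\sum_kw_ka_k\le\Big(\sum_kw_ka_k^2\Big)^{1/3}\Big(\sum_kw_k^2a_k\Big)^{1/3}N^{1/3}\le(2+2D)N^{1/3}=\frac{1+D}s.$$
Substituting into (10) gives $-c_{k_0}\le1$. ∎

## A Remaining Proofs

### A.1 Proof of Lemma 4.3

Write $K=\hat\kappa_l$, and define
$$D(y,y')=\Big(\frac1m\sum_k\|\nabla f_k(y)-\nabla f_k(y')\|^2\Big)^{1/2}.$$
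This satisfies the triangle inequality. By Minkowski's inequality, the left side of the lemma is at most $\sum_jw_jD(x+jq,x'+jq)$.

Let $u=y-y'\neq0$. Let $H_k$ and $H$ be the averages of $\nabla^2f_k$ and $\nabla^2f$ over the segment $[y,y']$. The definition of $K$ gives $\|H_k\|\le K\,u^\top Hu/\|u\|^2$. Also $\|H_ku\|^2\le\|H_k\|\,u^\top H_ku$. Averaging over $k$,
$$D(y,y')\le\sqrt K\,\frac{\langle\nabla f(y)-\nabla f(y'),y-y'\rangle}{\|y-y'\|}\le\sqrt K\beta\|y-y'\|.\tag{11}$$
The first bound is useful on long segments. We therefore join two nearby points by a zigzag of long segments.

Let $h=f-\ell\ge0$ and $\Sigma=(F-\ell)(x)+(F-\ell)(x')$. Fix $|j|<J$, and put
$$y=x+jq,\qquad y'=x'+jq,\qquad B_j=h(y+q)+h(y-q)+h(y'+q)+h(y'-q).$$
Let $X(s,t)=y+s(y'-y)+tq$. The convex function $h\circ X$ takes values in $[0,B_j]$ on $[0,1]\times[-1,1]$. So for $0<s\le\frac12$ and $0\le t\le\frac12$,
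$$|\partial_s(h\circ X)|\le B_j/s,\qquad|\partial_t(h\circ X)|\le2B_j.$$

Let $s\le\frac14$, and apply (11) to two segments.

- From $X(s,0)$ to $X(s,\frac12)$, the inner product is at most $2B_j$ and the length is $\frac12\|q\|$.
- From $X(s,\frac12)$ to $X(2s,0)$, the inner product is at most $\frac72B_j$ and the length is at least $\frac7{16}\|q\|$.

Thus $D(X(s,0),X(2s,0))\le12\sqrt KB_j/\|q\|$. Use this for $s=2^{-J},\dots,\frac14$, and use the second bound in (11) between $y$ and $X(2^{-J},0)$. Doing the same from $y'$ gives
$$D(y,y')\le\frac{24J\sqrt KB_j}{\|q\|}+2^{1-J}\sqrt K\beta\|x-x'\|.$$

For $j=\pm J$, use the second bound in (11) and $w_{\pm J}\le2^{-J}$. By symmetry of the weights, $\sum_jw_jh(x+jq)=(F-\ell)(x)$. Adjacent weights differ by a factor of two, so $\sum_{|j|<J}w_jB_j\le4\Sigma$. Altogether,
$$\sum_jw_jD(x+jq,x'+jq)\le\frac{96J\sqrt K\,\Sigma}{\|q\|}+2^{2-J}\sqrt K\beta\|x-x'\|.$$

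Since $2^J\ge4\kappa$, the last term is at most $\sqrt K\alpha\|q\|/4$. Strong convexity gives $h(x+q)+h(x-q)\ge\alpha\|q\|^2$, and likewise at $x'$. As $w_{\pm1}\ge\frac16$, we get $\Sigma\ge\alpha\|q\|^2/3$. So the last term is at most $\sqrt K\,\Sigma/\|q\|$, and the total is at most $G\Sigma$. ∎

### A.2 Proof of Lemma 5.3

Let
$$\theta(y)=\frac1N+\frac sJ\sum_{j=1}^J\Big(\sqrt{4^{-j}+\|y\|^2}-2^{-j}\Big).$$
The $j$-th summand is $1$-Lipschitz and lies between $0$ and $\|y\|$. Its Hessian eigenvalues lie between $4^{-j}(4^{-j}+\|y\|^2)^{-3/2}$ and $2^j$. Since $2^J<2N$, the first three claims follow.

For the last claim, write $\lambda=\lambda_{\min}(\nabla^2\theta(y))$. There are three cases.

- If $\|y\|\ge1$, then $\theta(y)\ge s/2$.
- If $2^{-j}\le\|y\|<2^{1-j}$ for some $1\le j\le J$, then $\theta(y)\ge\frac sJ(\sqrt2-1)2^{-j}$ and $\lambda\ge\frac sJ5^{-3/2}2^j$. Hence $\theta(y)\lambda\ge s^2/(30J^2)$.
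- If $\|y\|<2^{-J}$, then $\theta(y)\ge1/N$ and $\lambda\ge\frac sJ2^{J-3/2}$. Hence $\theta(y)\lambda\ge s/(3J)$.

In each case $1/\theta(y)\le30J^2s^{-2}(1+\lambda)$. ∎
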